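# Sharpening generalization bounds for MMD nets via chaining and localization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study generators trained by minimizing the unbiased empirical maximum mean discrepancy (MMD) on $M$ fixed noise inputs and at least $M$ data points. Dziugaite, Roy and Ghahramani bound the estimation error in squared MMD by $O(M^{-1/2})$ when two classes of kernel sections have fat-shattering dimension $O(\varepsilon^{-p})$ with $p<2$. Using only the weaker of their two hypotheses, we show that the error of a well-specified model is, up to logarithms, at most $M^{-1}$ for $p\le 2/3$ and $M^{-1/4-1/(2p)}$ for $2/3<p<2$. For a model with approximation error $a$, we prove the bound $a^{1-p/2}M^{-1/2}+M^{-2/(2+p)}$ under an average entropy condition implied by their other hypothesis. Lower bounds for the trained generator show that the second result is sharp up to constants, and that the first has the optimal exponent for $p\le2/3$. For $2/3<p<2$, the optimal exponent under the fat-shattering hypothesis remains open.

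## 1 Introduction

A generator $G_\theta$ turns noise into samples. It can be fitted to data by making the MMD [13] between generated and observed points small, as proposed by Dziugaite, Roy and Ghahramani [11] and, independently, by Li, Swersky and Zemel [15]. When the noise inputs are held fixed, the generator can overfit them. This paper asks how much accuracy is lost as a result.

The main theorem of [11] gives a first answer. It controls the excess squared MMD by the fat-shattering dimension of one-variable sections of the kernel, at a rate no better than $M^{-1/2}$. Ni and Huo [17] give bounds in terms of the Gaussian complexity of the generators, for Lipschitz kernels. These also contain a term of order $M^{-1/2}$.

Faster rates are known for related estimators. If expectations under the generator are computed exactly, no complexity assumption is needed, as shown by Briol et al. [5] and by Chérief-Abdellatif and Alquier [7]. Theorem 1 of [5] also states a complexity-free bound for simulated samples. Section 4 shows that a complexity term is unavoidable when all parameters share the same noise inputs. Chai, Fan and Gu [6] prove a fast oracle inequality for conditional ReLU generators with scalar output, drawing separate noise for each observation.

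We keep the estimator of [11] and allow any bounded kernel. Our first result improves the rate for every $p<2$ when the approximation error is small. It rests on a bound for Rademacher chaos. The usual bounds of this kind [10, 22] assume control of a class of two-variable functions, whereas we have control only of their sections. Our second result determines how the error depends on the approximation error.

Several ingredients are borrowed. We use $\varepsilon$-nets [14] to identify a matrix from a few of its rows, an idea familiar from graphs of bounded VC dimension [16] and related to the packing lemmas of [8, 9]. We also use Maurey's sampling method [19], sample allocation as in multilevel Monte Carlo [12], the perceptron argument [18], and localization [2], which has been studied for convex hulls in [4].

## 2 Learning from a fixed noise sample

### 2.1 Mean embeddings

Let $k$ be a positive semidefinite kernel on $\mathbb X$ with $|k|\le1$. Let $\mathcal H$ be its reproducing kernel Hilbert space, and put $\phi(x)=k(x,\cdot)$. For a data point $X\sim P$ and a noise input $W$ with values in $\mathbb W$, write
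$$\mu_P=E\phi(X),\qquad \mu_\theta=E\phi(G_\theta(W)).$$
The MMD between $P$ and the law of $G_\theta(W)$ is $d_\theta=\|\mu_\theta-\mu_P\|$.

### 2.2 MMD nets

Draw independent samples $X_1,\dots,X_N$ and $W_1,\dots,W_M$, with $M,N\ge2$, and put $Y_i=G_\theta(W_i)$. The trained parameter $\hat\theta$ minimizes the unbiased estimate of $d_\theta^2$ over $\Theta$. Equivalently, it minimizes
$$\frac1{M(M-1)}\sum_{i\ne i'}k(Y_i,Y_{i'})-\frac2{MN}\sum_{i,n}k(Y_i,X_n).\tag{1}$$
Let $\theta^*$ minimize $d_\theta$. The *approximation error* and the *estimation error* are
$$a=d_{\theta^*}\in[0,2],\qquad \mathcal E=d_{\hat\theta}^2-a^2 .$$

We assume that these minimizers exist, that $\mathcal H$ is separable, and that the suprema and covering numbers below are measurable. Constants $C,c>0$ are absolute, and $C_p,c_p>0$ depend only on $p$. All may change from line to line.

## 3 Generalization bounds

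The two function classes used in [11] are
$$\mathcal G=\{k(G_\theta(w),G_\theta(\cdot)):w\in\mathbb W,\ \theta\in\Theta\},\qquad \mathcal G^{\mathbb X}=\{k(x,G_\theta(\cdot)):x\in\mathbb X,\ \theta\in\Theta\}.$$
Note that $\mathcal G\subset\mathcal G^{\mathbb X}$.

**Definition 1** (fat-shattering [1]). A finite set $S$ is *$\varepsilon$-shattered* by $\mathcal F$ if there is $h:S\to\mathbb R$ such that, for each $I\subset S$, some $f\in\mathcal F$ satisfies $f\ge h+\varepsilon$ on $I$ and $f\le h-\varepsilon$ on $S\setminus I$. The supremum of the sizes of such sets is $\mathrm{fat}_\varepsilon(\mathcal F)$.

Theorem 1 of [11] assumes a bound of the form $\mathrm{fat}_\varepsilon\le\gamma\varepsilon^{-p}$ for each class, with integer $p$, and is proved for $N=M$. Each class contributes a term of order $\sqrt\gamma M^{-1/2}$, $\sqrt\gamma M^{-1/2}\log^{3/2}M$ or $\sqrt\gamma M^{-1/p}$ to its bound on $\mathcal E$, according as $p<2$, $p=2$ or $p>2$. The confidence term is $12\sqrt{\log(2/\delta)/M}$.

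Throughout, $\gamma\ge1$ and $p>0$ are real, $\delta\in(0,1)$, and
$$\tau=\frac{\log(2/\delta)}{\min(M,N)}.$$

**Theorem 1** (estimation error). *Suppose $\mathrm{fat}_\varepsilon(\mathcal G)\le\gamma\varepsilon^{-p}$ for all $\varepsilon>0$. With probability at least $1-\delta$,*
$$d_{\hat\theta}\le a+C_p\sqrt{s+\tau},\qquad\text{and hence}\qquad \mathcal E\le C_p\big(a\sqrt{s+\tau}+s+\tau\big),$$
*where*
$$s=\begin{cases}\gamma^{3/2}M^{-1}\log^6M&\text{if }p\le 2/3,\\ \gamma^{1/p}M^{-\frac14-\frac1{2p}}\log^6M&\text{if }2/3<p<2,\\ (\gamma/M)^{1/2}\log M&\text{if }p=2,\\ (\gamma/M)^{1/p}&\text{if }p>2.\end{cases}$$

No assumption is made on $\mathcal G^{\mathbb X}$. For a well-specified model with $p=1$, the rate improves from $M^{-1/2}$ to $M^{-3/4}$, up to logarithms.

When $a$ is large, control of $\mathcal G^{\mathbb X}$ reduces the cross term $a\sqrt s$. Equip $\mathbb R^M$ with the norm $|v|_M=(M^{-1}\sum_iv_i^2)^{1/2}$. Let $H(F,u)$ be the logarithm of the least number of balls of radius $u$ that cover $F\subset\mathbb R^M$. For a function class, $H$ refers to its vectors of values at $W_1,\dots,W_M$.

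**Theorem 2** (dependence on the approximation error). *Suppose*
$$E\,H(\mathcal G^{\mathbb X},u)\le\gamma u^{-p}\quad\text{for all }u>0.\tag{2}$$
*With probability at least $1-\delta$,*
$$\mathcal E\le C_p\big(\ell(a)+a\sqrt\tau+\tau\big),\qquad \ell(a)=\begin{cases}a^{1-p/2}\sqrt{\gamma/M}+(\gamma/M)^{2/(2+p)}&\text{if }p<2,\\ s&\text{if }p\ge2.\end{cases}$$

The hypothesis of [11] on $\mathcal G^{\mathbb X}$ implies (2) with $\gamma$ replaced by $C_p\gamma$; see (3) in the appendix. Theorem 2 therefore implies the theorem of [11] up to constants. For $p<2$ it gives a strictly smaller order whenever $a\to0$. It also improves the logarithm at $p=2$, and the dependence on $\gamma$ for $p>2$. Under both hypotheses, one may use the smaller of our two bounds. All proofs are in the appendix.

## 4 Lower bounds from a synthetic example

Fix $\beta\in(0,1]$, an integer $D\ge1$, and an even integer $m\ge2$ with $n=Dm\le M$. Let
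$$\mathbb X=\{te_b:|t|\le1,\ 1\le b\le D\}\subset\mathbb R^D,\qquad k(x,y)=\beta\langle x,y\rangle.$$
The noise is uniform on $n$ cells $(b,c)$, arranged in $D$ blocks of $m$ cells. The generator is $G_\theta(b,c)=\theta_{bc}e_b$. The parameter set is $\Theta=\{0\}\cup\Theta_1$, where
$$\Theta_1=\Big\{\theta\in[-1,1]^n:\sum_{b,c}\theta_{bc}\le-\kappa n\Big\},\qquad\kappa=\frac1{128}\sqrt{n/M}.$$
Every generator in $\Theta_1$ has nonzero mean. With constant probability, one of them has mean zero on the sampled noise, and training prefers it to $\theta=0$. Varying $D$, $m$ and $\beta$ gives the following result.

**Theorem 3** (lower bounds). *Let $M\ge12\gamma$, $N\ge2$ and $\alpha\in[0,1]$. In each case below there is a problem with $a\le\alpha$ in which, with probability at least $1/20$, every minimizer of (1) obeys the stated bound.*

*(i) The problem satisfies $\mathrm{fat}_\varepsilon(\mathcal G^{\mathbb X})\le\gamma\varepsilon^{-p}$ for all $\varepsilon>0$, and*
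$$\mathcal E\ge c_p\big((\gamma/M)^{1/\max(1,p)}+\alpha\sqrt{\gamma/M}\big).$$

*(ii) For $p\ne2$, the problem satisfies (2), and $\mathcal E\ge c_p\,\ell(\alpha)$.*

Take $N\ge M$ and fix $\delta<1/20$. Theorem 2 is then sharp in $a$, $\gamma$ and $M$ simultaneously, for every $p\ne2$. For $p\le2/3$, Theorem 1 is sharp in $a$ and $M$ up to logarithms. Part (i) also shows that $M^{-1/2}$ cannot be improved if the approximation error is allowed to be of constant order.

The table lists the exponents of $1/M$ under the fat-shattering hypotheses, for $a=0$.

| Range | Bound of [11] | Theorem 1 | Limit set by Theorem 3 |
|---|---|---|---|
| $p\le2/3$ | $1/2$ | $1$ | $1$ |
| $2/3<p<2$ | $1/2$ | $1/4+1/(2p)$ | $\min(1,1/p)$ |
| $p\ge2$ | $1/p$ | $1/p$ | $1/p$ |

For every $p<2$, the exponent in Theorem 1 exceeds $2/(2+p)$. By part (ii), no argument based only on the average entropy of the sections can reach it. Our proof uses sup-norm covers together with the symmetry of the kernel.

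## 5 Conclusion

Under the hypotheses of [11] with $p<2$, a well-specified MMD net converges polynomially faster than $M^{-1/2}$ in squared MMD. For $p\le2/3$, reusing the noise costs at most logarithmic factors over the parametric rate. Under the entropy condition (2), we have determined the rate at every level of misspecification, apart from a logarithm at $p=2$.

We have not determined the optimal exponent under the fat-shattering hypothesis for $2/3<p<2$. At $p=1$ it lies between $3/4$ and $1$. As in [11], our results concern exact minimizers for a fixed noise sample.

## A Proofs

We first collect the known results that we need. Let $\sigma,\sigma'$ be independent uniform vectors in $\{\pm1\}^M$, independent of the samples, and put $Z(v)=M^{-1}\langle\sigma,v\rangle$. The following facts are standard [3, 10, 21].

* **Finite maxima.** For finite $V\subset\mathbb R^M$, we have $E\max_V|\langle\sigma,v\rangle|\le\max_V\|v\|_2\sqrt{2\log(2|V|)}$.
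* **Dudley's bound.** If $|v|_M\le b$ on $V$ and $0\le\eta\le b$, then $E\sup_V|Z|\le C\eta+CM^{-1/2}\int_\eta^b\sqrt{1+H(V,u)}\,du$.
* **Symmetrization.** $E\sup_{f}|M^{-1}\sum_if(W_i)-Ef(W)|\le2E\sup_f|Z(f)|$, where $f$ is identified with its values on the sample.
* **Decoupling.** For a set of symmetric matrices with zero diagonal, $E\sup_K|\sigma^\top K\sigma|\le4E\sup_K|\sigma^\top K\sigma'|$.
* **McDiarmid's inequality.** Suppose a function of $M$ independent variables changes by at most $2r/M$ when one variable changes. Then it exceeds its mean by more than $r\sqrt{2t/M}$ with probability at most $e^{-t}$.

**Theorem 4** (Alon et al. [1]). *For $F\subset[-1,1]^M$ and $0<u\le1$, some subset of $F$ is a sup-norm $u$-cover of $F$ with log-cardinality at most $C(1+\mathrm{fat}_{cu}(F))\log^2(2M/u)$.*

**Theorem 5** (Rudelson and Vershynin [20, Thm. 1.3]). *Suppose that $\mathrm{fat}_{\lambda\varepsilon}(\mathcal F)\le\frac12\mathrm{fat}_\varepsilon(\mathcal F)$ for some $\lambda>1$ and all $\varepsilon>0$. Then $H(\mathcal F,u)\le C_\lambda\,\mathrm{fat}_{cu}(\mathcal F)$ for every sample and every $u>0$.*

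It follows that
$$\mathrm{fat}_\varepsilon(\mathcal F)\le\gamma\varepsilon^{-p}\ \text{ for all }\varepsilon\quad\Longrightarrow\quad H(\mathcal F,u)\le C_p\gamma u^{-p}\ \text{ for all }u.\tag{3}$$
To see this, add points $z_1,z_2,\dots$ to the domain, and extend each $f$ in every way that satisfies $|f(z_i)|\le(\gamma/i)^{1/p}$. The enlarged class has dimension between $\lfloor\gamma\varepsilon^{-p}\rfloor$ and $2\lfloor\gamma\varepsilon^{-p}\rfloor$. Theorem 5 then applies with $\lambda=4^{1/p}$.

Theorems 1 and 2 are trivial if $M<\gamma$, so assume $M\ge\gamma$. Dudley's bound with $\eta=(\gamma/M)^{1/p}$ and Jensen's inequality give, for any $[-1,1]$-valued class with $EH(\mathcal F,u)\le C_p\gamma u^{-p}$,
$$E\sup_{\mathcal F}|Z|\le C_ps\qquad(p\ge2).\tag{4}$$

Let $\hat\mu_\theta$ and $\hat\mu_P$ be the empirical mean embeddings, and put $\hat d_\theta=\|\hat\mu_\theta-\hat\mu_P\|$. The criterion (1) equals
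$$\hat d_\theta^2-\|\hat\mu_P\|^2-\nu_\theta,\qquad \nu_\theta=\frac{M^{-1}\sum_ik(Y_i,Y_i)-\|\hat\mu_\theta\|^2}{M-1}\in\Big[0,\frac1{M-1}\Big].\tag{5}$$
Therefore
$$\hat d_{\hat\theta}^2\le\hat d_{\theta^*}^2+C\tau.\tag{6}$$
Since $E\|\hat\mu_P-\mu_P\|^2\le1/N$, McDiarmid's inequality gives, with probability at least $1-\delta/2$,
$$\|\hat\mu_P-\mu_P\|\le C\sqrt\tau.\tag{7}$$

### A.1 Chaining in two stages

**Lemma 1.** *Let $\mathcal K$ be a set of symmetric $M\times M$ matrices whose rows lie in $F\subset[-1,1]^M$. Put $J=\lceil\log_2M\rceil$ and $u_j=2^{-j}$. Suppose that $F$ has sup-norm $u_j$-covers of size at most $e^{m_j}$, where $2\le m_1\le\dots\le m_J$. Then*
$$E\sup_{K\in\mathcal K}|\sigma^\top K\sigma'|\le CMJ^{3/2}\Sigma,\qquad\Sigma=\sum_{j=1}^Ju_j\sqrt{m_j}\,\min(m_j,\sqrt M).$$

*Proof.* Let $\pi_j$ map $F$ to the $j$th cover, with error at most $u_j$. For $f,g\in F$, form $t_j(f,g)$ from $\pi_jf-\pi_jg$ by setting to zero each entry of magnitude at most $4u_j$. Put $t_0=0$. Then
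$$\|f-g-t_j(f,g)\|_\infty\le6u_j\qquad(0\le j\le J).$$
For $1\le Q\le2M$, define
$$V_Q=\big\{f-g:\ f,g\in F,\ |\operatorname{supp}t_j(f,g)|\le6Mm_j^2/Q\text{ for }1\le j\le J\big\},$$
and $B_Q=\sup_{v\in V_Q}|\langle v,\sigma'\rangle|$. Both decrease as $Q$ grows.

*Step 1: chaining over rows.* For a pair $(f,g)$ as in the definition of $V_Q$, the increment $t_j-t_{j-1}$ has entries of magnitude at most $18u_j$. Its support has size at most $M\min(1,12m_j^2/Q)$, and it takes at most $e^{4m_j}$ values as the pair varies. The remainder $f-g-t_J$ has $\ell_1$-norm at most $6$. The bound on finite maxima gives
$$EB_Q\le6+C\sqrt M\sum_ju_j\sqrt{m_j}\min(1,m_j/\sqrt Q)\le C\sqrt{M/Q}\;\Sigma,\tag{8}$$
where the last step uses $Q\le2M$ and $\Sigma\ge1/2$.

*Step 2: a few rows locate all the others.* There is an index set $I_{j,Q}$ of size at most $Q/m_j$ that meets every set $\operatorname{supp}t_j(f,g)$ of size greater than $6Mm_j^2/Q$. If $Q<m_j$, no support is that large, and we take the empty set. Otherwise, draw $\lfloor Q/m_j\rfloor\ge Q/(2m_j)$ indices independently and uniformly. Each large support is missed with probability at most $e^{-3m_j}$, and there are at most $e^{2m_j}$ supports. Hence some draw meets them all.

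Write $K_i$ for row $i$ of $K$. Call the list $(\pi_jK_i)_{j\le J,\ i\in I_{j,Q}}$ the *$Q$-signature* of $K$. There are at most $e^{JQ}$ such signatures.

Suppose $K$ and $K'$ have the same $Q$-signature. For $i\in I_{j,Q}$ and any row index $l$, symmetry gives
$$|K_{li}-K'_{li}|=|K_{il}-K'_{il}|\le2u_j.$$
Thus entry $i$ of $\pi_jK_l-\pi_jK'_l$ has magnitude at most $4u_j$. The support of $t_j(K_l,K_l')$ therefore misses $I_{j,Q}$, and so has size at most $6Mm_j^2/Q$. This holds for all $j$, so every row of $K-K'$ belongs to $V_Q$. Consequently
$$\|(K-K')\sigma'\|_\infty\le B_Q.\tag{9}$$

*Step 3: chaining over matrices.* For $0\le q\le J$, fix a representative in $\mathcal K$ of each $2^q$-signature that occurs. Let $K^{(q)}$ be the representative for $K$. The sets $I_{j,1}$ are empty, so $K^{(0)}$ does not depend on $K$, and $E|\sigma^\top K^{(0)}\sigma'|\le M$.

Let $q\ge1$ and condition on $\sigma'$. The vector $(K^{(q)}-K^{(q-1)})\sigma'$ takes at most $e^{2J2^q}$ values. Comparing both matrices with $K$ and using (9), we see that its sup-norm is at most $2B_{2^{q-1}}$. The bound on finite maxima and (8) yield
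$$E\sup_K|\sigma^\top(K^{(q)}-K^{(q-1)})\sigma'|\le C\sqrt{MJ2^q}\;EB_{2^{q-1}}\le CM\sqrt J\,\Sigma.$$
Finally, $|\sigma^\top(K-K^{(J)})\sigma'|\le MB_{2^J}$ by (9). This has expectation at most $CM\Sigma$ by (8), because $M\le2^J\le2M$. Summing the contributions proves the lemma. ∎

*Proof of Theorem 1.* Put $\Delta=\sup_\theta\|\hat\mu_\theta-\mu_\theta\|$, and let $K_\theta$ be the Gram matrix of $Y_1,\dots,Y_M$. Symmetrization over $\theta$ and the unit ball of $\mathcal H$, followed by Jensen's inequality, gives
$$(E\Delta)^2\le4M^{-2}E\sup_\theta\sigma^\top K_\theta\sigma.$$
Each row of $K_\theta$ is a member of $\mathcal G$ evaluated on the sample. We claim that $(E\Delta)^2\le C_ps$.

For $p\ge2$, note that $M^{-2}\sigma^\top K_\theta\sigma\le\sup_{\mathcal G}|Z|$, and apply (3) and (4).

For $p<2$, condition on the noise. By Theorem 4, Lemma 1 applies with $m_j=\Gamma u_j^{-p}$, where $\Gamma=C_p\gamma\log^2M\ge2$. Remove the diagonal, decouple, and restore the diagonal. This gives
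$$E\sup_\theta\sigma^\top K_\theta\sigma\le5M+CMJ^{3/2}\Sigma,\qquad\Sigma=\sum_j\min\big(\Gamma^{3/2}u_j^{1-3p/2},\ \sqrt{\Gamma M}\,u_j^{1-p/2}\big).$$
If $p\le2/3$, then $\Sigma\le J\Gamma^{3/2}$. If $2/3<p<2$, the first expression in the minimum grows geometrically in $j$ and the second decays geometrically. They agree at $u=(\Gamma/\sqrt M)^{1/p}$, where both equal $uM^{3/4}$. Hence $\Sigma\le C_p\Gamma^{1/p}M^{3/4-1/(2p)}$. The claim follows in both cases.

By McDiarmid's inequality, $\Delta\le C_p\sqrt s+\sqrt{2\tau}$ with probability at least $1-\delta/2$. By (6) and the triangle inequality,
$$d_{\hat\theta}\le a+2\Delta+2\|\hat\mu_P-\mu_P\|+C\sqrt\tau.$$
Together with (7), this proves the theorem. ∎

### A.2 Localization

In the next two lemmas, assume (2) with $p<2$. Let $F\subset[-1,1]^M$ consist of the sample vectors of $\mathcal G^{\mathbb X}$, their negatives, and zero. Then $EH(F,u)\le3\gamma u^{-p}$ for $u\le1$. Let $S_D$ be the set of sums of $D$ members of $F$, with repetition allowed, and put
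$$A_D=\sup\{|Z(v)|:v\in S_D,\ |v|_M\le4\}.$$

**Lemma 2.** $EA_D\le C_p\sqrt{\gamma/M}\,D^{1/2+p/4}$.

*Proof.* Fix $0<\varepsilon\le1$. Put $\varepsilon_j=2^{-j}\varepsilon$ and $J=\lfloor\log_4D\rfloor$. Let $\pi_j$ map each point of $F$ to a nearest point of a minimal $\varepsilon_j$-cover in $|\cdot|_M$. A sum $v=\sum_{t\le D}f_t$ lies within $D\varepsilon_J\le2\sqrt D\varepsilon$ of
$$\sum_t\pi_0f_t+\sum_{j=1}^J\sum_t(\pi_jf_t-\pi_{j-1}f_t).$$
Put $n_j=\lceil D2^{-j(1+p/2)}\rceil$. Since $D2^{-j(1+p/2)}\ge1$, we have $n_j\le2D2^{-j(1+p/2)}$.

Replace the $j$th inner sum by $D/n_j$ times the sum of $n_j$ of its terms, drawn independently and uniformly. The errors are independent and centered. Their sum has expected squared norm at most
$$\sum_j9\varepsilon_j^2D^2/n_j\le9D\varepsilon^2\sum_j2^{-j(1-p/2)}\le C_pD\varepsilon^2.$$
Some outcome therefore lies within $C_p\sqrt D\varepsilon$ of $v$.

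As $v$ varies, the logarithm of the number of possible outcomes is at most $DH(F,\varepsilon)+2\sum_jn_jH(F,\varepsilon_j)$. Its expectation is at most
$$C\gamma D\varepsilon^{-p}\sum_{j\ge0}2^{-j(1-p/2)}\le C_p\gamma D\varepsilon^{-p}.$$
Taking $\varepsilon=u/(C_p\sqrt D)$ gives $EH(S_D,u)\le C_p\gamma D^{1+p/2}u^{-p}$ for $u\le4$. Dudley's bound with $\eta=0$ and Jensen's inequality finish the proof. ∎

Call the functions $\pm\phi(x)$ *atoms*. Let $\mathcal C$ be their closed convex hull. It contains zero and every mean embedding, and it lies in the unit ball of $\mathcal H$. Write $T_\theta h=(h(G_\theta(W_i)))_{i\le M}$, so that $T_\theta$ maps atoms into $F$.

**Lemma 3.** *For every $r>0$,*
$$E\sup\{|Z(T_\theta h)|:\theta\in\Theta,\ h\in\mathcal C,\ \|h\|\le r\}\le C_p\sqrt{\gamma/M}\;r^{1-p/2}.$$

*Proof.* It suffices to treat $r=2^{-J}$ for an integer $J\ge0$. Fix the noise, $\sigma$, $\theta$ and $h$. By continuity and rescaling, we may assume that $h$ is a finite convex combination of atoms.

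Let $h'$ be the average of $4^J$ independent atoms drawn according to the weights of this combination. Then
$$E\|h'-h\|^2\le r^2,\qquad E\,Z(T_\theta(h'-h))^2\le r^2A_1^2.$$
By Markov's inequality, some outcome satisfies both $\|h'\|\le3r$ and $|Z(T_\theta(h'-h))|\le2rA_1$. Fix such an outcome.

Start with $g=h'$ and run rounds $j=0,\dots,J$ with step size $\eta_j=r2^{-j}$. In round $j$, as long as some $x\in\mathbb X$ has $|g(x)|>\eta_j$, subtract $\eta_j\operatorname{sign}(g(x))\phi(x)$ from $g$. By the reproducing property, each subtraction lowers $\|g\|^2$ by at least $\eta_j^2$. Round $j$ therefore has at most $9\cdot4^j$ steps.

The total subtracted in round $j$ is $\eta_jh_j$, where $h_j$ is a sum of at most $9\cdot4^j$ atoms. We have $\|g\|_\infty\le3\eta_j$ before the round and $\|g\|_\infty\le\eta_j$ after it. Hence $\|h_j\|_\infty\le4$.

The final value of $g$ is $r^2h_*$, where
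$$h_*=4^Jh'-\sum_{j=0}^J2^{J-j}h_j.$$
This is a sum of at most $19\cdot4^J$ atoms, and $\|h_*\|_\infty\le1$. We conclude that
$$|Z(T_\theta h)|\le2rA_1+\sum_{j=0}^Jr2^{-j}A_{9\cdot4^j}+r^2A_{19\cdot4^J}.$$
The right side does not depend on $\theta$ or $h$. By Lemma 2, its expectation is at most
$$C_p\sqrt{\gamma/M}\;r\sum_{j=0}^J2^{jp/2}\le C_p\sqrt{\gamma/M}\;r^{1-p/2}.\qquad∎$$

*Proof of Theorem 2.* Put $\lambda=\ell(a)+a\sqrt\tau+\tau$ and $r=a+\sqrt\lambda$. Then $\lambda\le r^2$ and $r\sqrt\tau\le2\lambda$. Define
$$\Omega=\sup\{|\langle h,\hat\mu_\theta-\mu_\theta\rangle|:\theta\in\Theta,\ h\in\mathcal C,\ \|h\|\le r\}.$$
For $p<2$, symmetrization and Lemma 3 give
$$E\Omega\le C_p\sqrt{\gamma/M}\,\big(a^{1-p/2}+\lambda^{1/2-p/4}\big)\le C_p\lambda,$$
because $\sqrt{\gamma/M}\le\lambda^{1/2+p/4}$. For $p\ge2$, drop the constraint on $\|h\|$. The supremum over $\mathcal C$ equals the supremum over atoms, so symmetrization and (4) again give $E\Omega\le C_p\lambda$.

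Changing one noise input changes $\Omega$ by at most $2r/M$. By McDiarmid's inequality and (7), with probability at least $1-\delta$,
$$\Omega\le C_p\lambda,\qquad\|\hat\mu_P-\mu_P\|\le C\lambda/r.$$
We work on this event.

For any $\theta$, let $h=(\hat\mu_\theta-\hat\mu_P)+(\mu_\theta-\mu_P)$, which lies in $4\mathcal C$. The function $h/(4+\|h\|/r)$ is admissible in the definition of $\Omega$. Hence
$$|\hat d_\theta^2-d_\theta^2|=\big|\langle h,(\hat\mu_\theta-\mu_\theta)-(\hat\mu_P-\mu_P)\rangle\big|\le C_p\lambda\Big(1+\frac{\hat d_\theta+d_\theta}r\Big).\tag{10}$$
This implies $|\hat d_\theta-d_\theta|\le C_pr$. Indeed, the inequality is immediate if $\hat d_\theta+d_\theta\le r$. Otherwise, divide (10) by $\hat d_\theta+d_\theta$ and use $\lambda\le r^2$.

Starting from $d_{\theta^*}\le r$ and using (6), we find in turn that $\hat d_{\theta^*}$, $\hat d_{\hat\theta}$ and $d_{\hat\theta}$ are at most $C_pr$. The right side of (10) is therefore at most $C_p\lambda$ at both $\theta^*$ and $\hat\theta$. Applying (6) once more gives $\mathcal E\le C_p\lambda$. ∎

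### A.3 The lower bounds

**Lemma 4.** *In the example of Section 4, let $M\ge12$. With probability at least $1/20$, every minimizer of (1) lies in $\Theta_1$, whatever the data. On this event:*

*(A) If $P$ is the point mass at $0$, then $a=0$ and $\mathcal E\ge c\beta m/M$.*

*(B) If $P$ is uniform on $\{e_1,\dots,e_D\}$, then $a^2=\beta/D$ and $\mathcal E\ge c\beta\sqrt{m/(DM)}$.*

*Proof.* Fix a pairing of the cells within each block, and define $\theta$ from the noise sample as follows. Suppose the two cells of a pair were drawn $A$ and $B$ times, with $A\ge B$ and $T=A+B>0$. Give them the values $B/T$ and $-A/T$, respectively. If $T=0$, give them the values $-1$ and $0$.

Then $\hat\mu_\theta=0=\hat\mu_0$. If some pair has $B\ge1$, then $\nu_\theta>0=\nu_0$. By (5), $\theta$ then has a strictly smaller criterion than $0$.

Condition on the totals $T$. The probability that no pair has $B\ge1$ is at most $2^{n/2-M}\le2^{-6}$.

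At least $n/4$ of the $n/2$ pairs have $T\le4M/n$. For $T>0$, the difference $A-B$ is the absolute value of a sum of $T$ independent signs. The Paley–Zygmund inequality gives $A-B\ge\sqrt T/2$ with probability at least $3/16$. So each pair with $T\le4M/n$ contributes at most $-\frac14\sqrt{n/M}$ to $\sum\theta_{bc}$ with probability at least $3/16$.

A $[0,1]$-valued variable with mean at least $3/16$ is at least $1/8$ with probability at least $1/14$. With this probability, then, at least $n/32$ pairs make such a contribution. No pair contributes positively, so in that case $\theta\in\Theta_1$. Since $1/14-2^{-6}>1/20$, the first assertion follows.

For $\theta\in\Theta_1$, the mean $y=EG_\theta(W)$ satisfies $\sum_by_b\le-\kappa$. In case (A), $d_0=0$ and $d_\theta^2=\beta\|y\|_2^2\ge\beta\kappa^2/D$. In case (B), $d_0^2=\beta/D$ and
$$d_\theta^2=\beta\sum_b(y_b-1/D)^2\ge\beta/D+2\beta\kappa/D.$$
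Substituting the value of $\kappa$ completes the proof. ∎

*Proof of Theorem 3.* In the example, each member of $\mathcal G^{\mathbb X}$ takes values in $[-\beta,\beta]$ and is supported on a single block.

(i) At each point of a shattered set, one of the two required inequalities forces a nonzero value. A shattered set therefore lies in one block. Thus $\mathrm{fat}_\varepsilon(\mathcal G^{\mathbb X})$ is at most $m$, and it vanishes for $\varepsilon>\beta$. The hypothesis holds whenever $m\ge\gamma$ and $\beta=(\gamma/m)^{1/p}$. We use three choices.

* Case (A) with $D=1$ and $m=2\lceil\gamma\rceil$ gives $\mathcal E\ge c_p\gamma/M$.
* Case (A) with $D=1$ and $m=2\lfloor M/2\rfloor$ gives $\mathcal E\ge c(\gamma/M)^{1/p}$.
* If $\alpha^2\ge8\gamma/M$, take case (B) with $D=\lceil\alpha^{-2}\rceil$ and $m=2\lceil\gamma\rceil$. Then $Dm\le M$, $a\le\alpha$, and $\mathcal E\ge c_p\alpha\sqrt{\gamma/M}$.

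If $\alpha^2<8\gamma/M$, the first choice already gives the third bound. The choice with the largest bound proves (i).

(ii) For $p>2$, take the example from (i) and apply (3). Multiplying the kernel by a small constant $c_p$ secures (2). This leaves the minimizers unchanged and multiplies $\mathcal E$ by $c_p$.

For $p<2$, let
$$1\le D\le D_0=\big\lfloor(M/(4\gamma))^{2/(2+p)}\big\rfloor,\qquad m=2\lceil\gamma D^{p/2}\rceil.$$
Then $Dm\le M$. Let $M_b$ count the noise inputs in block $b$, and put $q=\max_bM_b/M$. Since $\log D\le C_pD^{p/2}\le C_pM/D$, Jensen's inequality gives
$$M\,Eq\le\log\big(D\,Ee^{M_1}\big)\le\log D+2M/D\le C_pM/D.$$

Suppose first that $\beta=1$, and let $u\le1$. A function supported on a block with $M_b\le u^2M$ lies within $u$ of zero. There are at most $u^{-2}$ other blocks, and the functions on each are covered by $\lceil\sqrt q/u\rceil^m$ balls of radius $u$. Using $\log\lceil x\rceil\le C_px^p$, we obtain
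$$EH(\mathcal G^{\mathbb X},u)\le\log(2/u^2)+C_pm\,(Eq)^{p/2}u^{-p}\le C_p\gamma u^{-p}.$$
For $u>1$ the entropy vanishes. For general $\beta$, the bound is multiplied by $\beta^p$. Hence (2) holds for a suitable $\beta=c_p$.

Case (A) with $D=D_0$ gives $\mathcal E\ge c_p(\gamma/M)^{2/(2+p)}$. If $\alpha^2\ge1/D_0$, case (B) with $D=\lceil\alpha^{-2}\rceil$ gives $a\le\alpha$ and $\mathcal E\ge c_p\alpha^{1-p/2}\sqrt{\gamma/M}$. If $\alpha^2<1/D_0$, the first of these bounds dominates the second up to a constant. The choice with the larger bound proves (ii). ∎
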